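\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{stmaryrd}

\newcommand{\BP}{{\rm\scriptscriptstyle BP}}
\newcommand{\vn}{\circledast}
\newcommand{\cn}{\boxast}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\xx}{\mathsf{x}}
\newcommand{\yy}{\mathsf{y}}
\newcommand{\uu}{\mathsf{u}}
\newcommand{\vv}{\mathsf{v}}
\newcommand{\ch}{\mathsf{c}}
\newcommand{\lk}{\mathsf{s}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{When Regular Spatially Coupled LDPC Ensembles Reach Both Capacity and the Burst Erasure Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regular spatially coupled LDPC ensembles approach the capacity of every binary memoryless symmetric (BMS) channel under belief propagation (BP), but a burst of erasures can stop the decoder. We study how long a burst they can recover when the coupling window, of width $w$, has an arbitrary shape. All results concern density evolution, with the degrees and $w$ growing and the design rate tending to $R$. No decoder recovers more than about $w(1-R)/R$ consecutive spatial positions. We prove that BP attains this bound for some sequence of windows if and only if $R\in\{1/2,2/3,3/4,\dots\}$. At these rates, a single sequence attains it over every BMS channel of capacity at least $R$. We also find the exact optimum for all $R\le1/2$ and on an interval below each of the other special rates. With a vanishing fraction of known bits, the bound is attained at every rate. The usual uniform window is far worse. At a fixed gap to capacity, and for $w$ at least a suitable multiple of the degrees, its maximum burst length is $(w/d_c)(\ln d_v+\ln\ln d_v+O(1))$ on every BMS channel.
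\end{abstract}

\section{Introduction}

Spatially coupled low-density parity-check (SC-LDPC) codes combine a regular graph structure with capacity-approaching performance. As the degrees and the coupling width grow, one ensemble comes close to capacity on all binary memoryless symmetric (BMS) channels under belief-propagation (BP) decoding~\cite{KRU11,KRU13,Kumar}. Decoding proceeds as a wave that starts at the ends of the chain. A burst of erasures is an obstacle to this wave.

Aref, Rengaswamy and Schmalen~\cite{ARS16,ARS18} asked whether the capacity-achieving ensemble is also a good burst-correcting code. They defined the maximum recoverable burst length $b_\BP$ in the presence of memoryless noise and computed it for small degrees. They observed that it grows with the coupling width $w$, shrinks as the degrees grow, and is nearly the same on erasure and Gaussian channels of equal capacity. For a noiseless background, they related it to the BP threshold of the uncoupled ensemble.

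Several modified constructions have been proposed. Protographs for bursts are designed in~\cite{Iyengar}, where the structure that helps on memoryless channels is found to limit burst correction. Multi-dimensional coupling is shown numerically to be more robust in~\cite{Ohashi}, and edge spreadings are optimized numerically against pulsed jamming in~\cite{Battaglioni}. The construction closest to ours is the band splitting of Mori and Wadayama~\cite{Mori}. At rate $1-1/K$, it recovers a burst of almost a fraction $1/K$ of the block when all other bits are noiseless. Its checks span a constant fraction of the block, and such a burst leaves essentially no redundancy for noise. Spacing out the taps of a parity check is a much older idea, found in diffuse convolutional codes~\cite{Kohlenberg}.

The benchmark for this problem is a counting argument, akin to the classical guard-space bound~\cite{Forney}. With $M$ bits per spatial position and rate $R$, a burst of $n$ positions meets at most $(1-R)(n+w-1)M$ checks. No decoder can recover it unless
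\begin{equation}\label{eq:bound}
\frac nw\le\frac{1-R}{R}.
\end{equation}
We call \eqref{eq:bound} the \emph{burst bound}.

In this paper, we determine when BP reaches the burst bound in the regular ensemble with an arbitrary coupling window~\cite{SAJ}. We work with density evolution, in the limit of large degrees and widths. The bound is reachable exactly when the limiting rate is $1-1/K$ for an integer $K\ge2$ (Theorem~\ref{thm:main}). At these rates, a comb-shaped window reaches it over every BMS channel of capacity at least $R$, so optimal burst protection costs no rate. At every other rate, all windows stay a constant factor below it, even without background noise. A vanishing fraction of known bits removes this obstruction (Theorem~\ref{thm:pilots}). Finally, we find the burst length of the uniform window at a fixed gap to capacity (Theorem~\ref{thm:uniform}), which proves a large-degree form of the observations in~\cite{ARS16}.

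\section{Preliminaries}

\subsection{The Regular $(d_v,d_c,\nu,L,M)$ SC-LDPC Ensemble}

Let $3\le d_v<d_c$ and put
\[
\alpha=d_v/d_c,\qquad \ell=d_v-1,\qquad r=d_c-1.
\]
A \emph{window} of width $w$ is a probability vector $\nu=(\nu_0,\dots,\nu_{w-1})$, where zero entries are allowed. We set $\nu_i=0$ for all other $i$ and write $\nu(I)=\sum_{i\in I}\nu_i$.

Each spatial position (SP) $z\in[1,L]$ holds $M$ variable nodes (VNs) of degree $d_v$. Each SP $t\in[1,L+w-1]$ holds $\alpha M$ check nodes (CNs) with $d_c$ sockets. A fraction $\nu_i$ of the edges leaving VN position $z$ is attached at random to CN position $z+i$~\cite{SAJ}. We call $z$ and $t$ \emph{neighbors} if $\nu_{t-z}>0$. The uniform window $\nu_i=1/w$ gives the ensemble of~\cite{KRU11,ARS16}. By the design rate we mean its limit $1-\alpha$ as $L\to\infty$.

\subsection{Burst Error Channel Model}

We identify a BMS channel with the density of its log-likelihood ratio (LLR). The useless and perfect channels are $\Delta_0$ and $\Delta_\infty$. A channel $\ch$ has entropy $H(\ch)$ and capacity $C(\ch)=1-H(\ch)$.

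SP $z$ occupies the real interval from $z-1$ to $z$. A burst of length $b$ is a real interval of length $b$ between $0$ and $L$, and it erases the corresponding $bM$ bits. The remaining bits pass through a background channel $\ch$ known to the receiver. If a fraction $f_z$ of SP $z$ is erased, that SP sees the channel $\ch_z=f_z\Delta_0+(1-f_z)\ch$. For $z\notin[1,L]$ we set $\ch_z=\Delta_\infty$. All intervals written with brackets and used as index sets are integer intervals.

\subsection{Density Evolution}

Let $\vn$ and $\cn$ be the VN and CN convolutions. As $M\to\infty$, BP is described by the density evolution (DE) equations
\begin{equation}\label{eq:de}
\bar\xx_t=\sum_i\nu_i\xx_{t-i},\qquad
\yy_t=\bar\xx_t^{\cn r},\qquad
\bar\yy_z=\sum_i\nu_i\yy_{z+i},\qquad
\xx_z=\ch_z\vn\bar\yy_z^{\vn\ell}.
\end{equation}
From now on, $(\xx,\yy)$ denotes the fixed point reached by iterating \eqref{eq:de} from $\xx_z=\ch_z$. A burst is \emph{recovered} if $\xx_z=\Delta_\infty$ for all $z$. As in~\cite{ARS16}, this is a bit-error criterion. We define
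\[
b_\BP(\ch)=\sup\{b:\text{for every $L$, every burst of length at most $b$ is recovered}\},
\]
with $\sup\emptyset=0$.

Write $\uu\preceq\vv$ if $\vv$ is degraded with respect to $\uu$. For an LLR $Z$ with density $\uu$ and an integer $q\ge1$, put
\[
\mu_q(\uu)=1-\mathbb E\tanh^{2q}(Z/2),\qquad \mu=\mu_1,\qquad \gamma_q=\frac1{2q(2q-1)\ln2}.
\]
Then $\sum_q\gamma_q=1$. We use the following standard facts~\cite[Ch.~4]{MCT},~\cite{Kumar}.
\begin{itemize}
\item The order $\preceq$ is preserved by $\vn$, $\cn$, mixtures and weak limits. Monotone sequences converge weakly, and both convolutions are weakly continuous. In particular, $b_\BP(\ch)\le b_\BP(\Delta_\infty)$.
\item Each $\mu_q$ is linear under mixtures and nondecreasing under degradation. Moreover $\mu_q\ge\mu$, and $1-\mu_q$ is multiplicative under $\cn$.
\item We have $H=\sum_q\gamma_q\mu_q$. The duality rule $H(\uu\vn\vv)+H(\uu\cn\vv)=H(\uu)+H(\vv)$ therefore gives
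\begin{equation}\label{eq:product}
H(\uu\vn\vv)=\sum_q\gamma_q\,\mu_q(\uu)\mu_q(\vv).
\end{equation}
\item The Bhattacharyya parameter lies between $\mu$ and $\sqrt\mu$ and is multiplicative under $\vn$. Hence
\begin{equation}\label{eq:bhatt}
\mu(\xx_z)\le\mu(\bar\yy_z)^{\ell/2}.
\end{equation}
\end{itemize}
We also use the elementary inequality
\begin{equation}\label{eq:elem}
x\ln(\ee/x)\le2\sqrt x,\qquad 0\le x\le1.
\end{equation}

\section{Conditions for Decoding Success and Failure}

\subsection{A Condition for Success}\label{sec:success}

Fix $0<\delta<\alpha$ and put $\rho=\delta^2/32$. A VN position $z$ is \emph{good} if $\mu(\xx_z)\le d_c^{-3}$. A CN position $t$ is \emph{live} if $1-\mu(\yy_t)\ge\rho$.

\begin{lemma}\label{lem:good}
Let $K\ge1$, and let $d_v$ be large enough in terms of $\delta$ and $K$. If the live neighbors of a VN position have total weight at least $1/K$, then that position is good. If all VN positions are good, the burst is recovered.
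\end{lemma}

\begin{proof}
In the first case, \eqref{eq:bhatt} gives $\mu(\xx_z)\le\exp(-\ell\rho/(2K))$. This is at most $d_c^{-3}$ for large $d_v$, since $d_c<d_v/\delta$. In the second case, let $\theta=\max_z\mu(\xx_z)$. Then $\mu(\yy_t)\le r\theta$ for all $t$, so $\theta\le(r\theta)^2$ for $\ell\ge4$. Since $r^2\theta<1$, we get $\theta=0$.
\end{proof}

The next lemma produces live checks whenever there are more checks than channel entropy. Its proof integrates entropy along the spatial profile, following the area and potential arguments of~\cite{KRU13,Kumar}. The form given here applies to several strips at once and remains valid right up to an obstacle.

\begin{lemma}\label{lem:area}
Let $N\ge1$, and let $\mathcal J,\mathcal K$ be finite nonempty sets of integers. Suppose that the VN strips $j+[1,N]$, $j\in\mathcal J$, are disjoint, and that the CN strips $k+[1,N]$, $k\in\mathcal K$, are disjoint. Put $g_{kj}(i)=\nu_{k-j+i}$ for $0\le i<N$. Assume the following.
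\begin{enumerate}
\item[(i)] For $k\in\mathcal K$ and $t\in[1,N]$, each neighbor of CN position $k+t$ is good or has the form $j+z$ with $j\in\mathcal J$ and $1\le z\le t$.
\item[(ii)] For each $k\in\mathcal K$, we have $\sum_j\max_i g_{kj}(i)\le\delta/(4d_v)$.
\item[(iii)] There are channels $\ch^j$ with $\ch_{j+z}\preceq\ch^j$ for $z\in[1,N]$ and $\sum_jH(\ch^j)\le(\alpha-\delta)|\mathcal K|$.
\end{enumerate}
If $d_c$ is large enough in terms of $\delta$ alone, then one of the CN strips consists entirely of live positions.
\end{lemma}

\begin{proof}
\emph{A comparison system.} Let $\lk_0$ be the binary symmetric channel with crossover probability $d_c^{-3}/2$. A hard decision on a density $\uu$ errs with probability at most $\mu(\uu)/2$. Thus $\xx_z\preceq\lk_0$ for every good $z$. Let $\lk=\lk_0^{\cn r}$. Its crossover probability is at most $d_c^{-2}$, so for large $d_c$ we have $H(\lk)\le\delta/4$ and $\mu(\lk)\le1/2$.

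Set $\uu_{j,z}=\Delta_\infty$ for $z\le0$ and $\vv_{k,t}=\Delta_0$ for $t>N$. For $z,t\in[1,N]$, iterate
\begin{align*}
\bar\uu_{k,t}&=\Delta_\infty+\sum_{j,i}g_{kj}(i)(\uu_{j,t-i}-\Delta_\infty),&
\vv_{k,t}&=\lk\cn\bar\uu_{k,t}^{\cn r},\\
\bar\vv_{j,z}&=\Delta_0+\sum_{k,i}g_{kj}(i)(\vv_{k,z+i}-\Delta_0),&
\uu_{j,z}&=\ch^j\vn\bar\vv_{j,z}^{\vn\ell},
\end{align*}
starting from $\uu_{j,z}=\Delta_0$. The barred quantities are mixtures of densities because the strips are disjoint. Their formulas also give $\bar\uu_{k,0}=\Delta_\infty$ and $\bar\vv_{j,N+1}=\Delta_0$.

Suppose that $\xx_{j+z}\preceq\uu_{j,z}$ on all VN strips, as is true initially. By (i), $\bar\xx_{k+t}\preceq\lk_0\cn\bar\uu_{k,t}$, and so $\yy_{k+t}\preceq\vv_{k,t}$. Hence $\bar\yy_{j+z}\preceq\bar\vv_{j,z}$, and the supposition holds at the next iteration. Induction also shows that $\uu_{j,z}$ and $\vv_{k,t}$ become more degraded as $z$ and $t$ increase. The iterates improve monotonically, so they converge to a fixed point with both properties. We now work at that fixed point.

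\emph{An entropy inequality.} In $\ch^j\vn\bar\vv_{j,z}^{\vn d_v}$, replace the $d_v$ factors $\bar\vv_{j,z}$ by $\bar\vv_{j,z+1}$ one at a time. At each step, the convolution of the other factors is degraded with respect to $\uu_{j,z}$. By \eqref{eq:product},
\[
H(\ch^j\vn\bar\vv_{j,z+1}^{\vn d_v})-H(\ch^j\vn\bar\vv_{j,z}^{\vn d_v})
\ge d_v\sum_q\gamma_q\,\mu_q(\uu_{j,z})\sum_{k,i}g_{kj}(i)\bigl[\mu_q(\vv_{k,z+i+1})-\mu_q(\vv_{k,z+i})\bigr].
\]
Sum over $j$ and $z\in[1,N]$. The left side telescopes. All terms on the right are nonnegative, and we keep those with $t=z+i<N$. This gives
\begin{equation}\label{eq:area}
\sum_jH(\ch^j)\ge d_v\sum_k\sum_q\gamma_q\sum_{t=1}^{N-1}\mu_q(\bar\uu_{k,t})\bigl[\mu_q(\vv_{k,t+1})-\mu_q(\vv_{k,t})\bigr].
\end{equation}

Fix $k$ and $q$, and write $p_t=\mu_q(\bar\uu_{k,t})$, so that $p_0=0$. For each $j$, the increments of $\mu_q(\uu_{j,z})$ in $z$ are nonnegative and sum to at most one. Thus (ii) implies $0\le p_{t+1}-p_t\le\delta/(4d_v)$. The innermost sum in \eqref{eq:area} equals $1-\mu_q(\lk)$ times
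\[
\sum_{t=0}^{N-1}p_t\bigl[(1-p_t)^r-(1-p_{t+1})^r\bigr]
\ge\int_0^{p_N}rp(1-p)^{r-1}\,\mathrm dp-\frac\delta{4d_v}
=\frac{\phi(p_N)}{d_c}-\frac\delta{4d_v}.
\]
Here $\phi(p)=1-(1-p)^r(1+rp)$ increases from $0$ to $1$. Using $\mu_q\ge\mu$ and (iii), we obtain
\[
(\alpha-\delta)|\mathcal K|\ge\sum_k\Bigl[\alpha\bigl(1-H(\lk)\bigr)\,\phi\bigl(\mu(\bar\uu_{k,N})\bigr)-\frac\delta4\Bigr].
\]

Consequently, for some $k$, the value $p=\mu(\bar\uu_{k,N})$ satisfies $1-\phi(p)\ge\delta/2$. Put $v=(1-p)^r$. Since $rp\le\ln(1/v)$, inequality \eqref{eq:elem} gives $\delta/2\le2\sqrt v$. For every $t\in[1,N]$, it follows that
\[
1-\mu(\yy_{k+t})\ge1-\mu(\vv_{k,N})=(1-\mu(\lk))\,v\ge\rho.\qedhere
\]
\end{proof}

In particular, the decoding waves reach the burst from both sides.

\begin{lemma}\label{lem:waves}
Let $H(\ch)\le\alpha-\delta$ and $\max_i\nu_i\le\delta/(4d_v)$, and let $d_c$ be as in Lemma~\ref{lem:area}. If the burst lies in the SPs $[s+1,s+n]$, then all CN positions $t\le s$ and $t\ge s+n+w$ are live.
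\end{lemma}

\begin{proof}
Positions $t\le0$ send perfect messages. For $s\ge1$, apply Lemma~\ref{lem:area} with $\mathcal J=\mathcal K=\{0\}$, $N=s$ and $\ch^0=\ch$. The second claim follows by reversing the chain and the window.
\end{proof}

\subsection{Conditions for Failure}

In this subsection, the background is noiseless and exactly $n$ consecutive SPs are fully erased. We call this an \emph{$n$-burst} and number its SPs $1,\dots,n$. Whether it is recovered depends neither on its location nor on $L$. If it is not recovered, then $b_\BP(\ch)\le n$ for every $\ch$.

We need a slightly more general erasure recursion. Let $g_1,\dots,g_J$ be nonnegative sequences supported on $[0,w-1]$, with total mass at most one, and let $0<\kappa\le1$. For a sequence $x$ of erasure probabilities, define
\[
\bar x_{k,t}=\sum_ig_k(i)x_{t-i},\qquad Q_z(x)=\sum_{k,i}g_k(i)(1-\bar x_{k,z+i})^r.
\]
Call $x$ \emph{persistent} if $x_z\le\kappa(1-Q_z(x))^\ell$ for all $z$. The right side is nondecreasing in $x$. For $J=1$, $g_1=\nu$ and $\kappa=1$, it is the DE update of the $n$-burst at $z\in[1,n]$. In that case, a nonzero persistent sequence supported on $[1,n]$ stays below every DE iterate and prevents recovery.

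\begin{lemma}\label{lem:potential}
(a) If the $n$-burst is recovered, then
\begin{equation}\label{eq:count}
\sum_{t=1}^{n+w-1}\bigl(1-\nu([t-n,t-1])\bigr)^{d_c}\le n+w-1-\frac n\alpha.
\end{equation}
(b) If $J\alpha<\kappa$, there is a sequence $\xi$ that vanishes for $z\le0$ and satisfies
\[
\xi_z=\kappa(1-Q_z(\xi))^\ell\ge\frac{(\kappa-J\alpha)^2}4\qquad\text{for all }z\ge1.
\]
\end{lemma}

\begin{proof}
We use a potential function in the spirit of~\cite{Yedla}. For $x$ supported on $[1,n]$ with $0\le x_z\le\kappa$, let
\[
\Psi(x)=\sum_z\psi(x_z)-\alpha\sum_{k,t}\bigl[1-(1-\bar x_{k,t})^{d_c}\bigr],\qquad
\psi(u)=d_vu-\ell u(u/\kappa)^{1/\ell}.
\]
Then $\partial\Psi/\partial x_z=d_v[1-(x_z/\kappa)^{1/\ell}-Q_z(x)]$. At a maximizer, this derivative is nonnegative wherever $x_z>0$. Hence every maximizer is persistent.

(a) Take $J=1$, $g_1=\nu$ and $\kappa=1$. Recovery forces the maximizer to be zero, so $\Psi\le0$ everywhere. Evaluating $\Psi$ at the indicator of $[1,n]$ gives \eqref{eq:count}.

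(b) Iterate $x_z\leftarrow\kappa(1-Q_z(x))^\ell$ for $z\ge1$, starting from the indicator of $z\ge1$. The iterates decrease to a fixed point $\xi$, which dominates every persistent sequence supported on $z\ge1$. In particular, $\xi$ dominates its own right shift, so it is nondecreasing.

Let $\Psi_n$ be the maximum of $\Psi$, attained at $x$, and let $\Psi_0=0$. Setting $x_1$ to zero lowers $\Psi$ by at most $\psi(x_1)$ and leaves a sequence supported on $n-1$ consecutive positions. By $\ell(1-u^{1/\ell})\le\ln(1/u)$ and \eqref{eq:elem},
\[
\Psi_n-\Psi_{n-1}\le\psi(x_1)\le x_1\ln(\ee/x_1)\le2\sqrt{\xi_1}.
\]
On the other hand, the constant sequence $\kappa$ on $[1,n]$ shows that $\Psi_n\ge n\kappa-J\alpha(n+w)$. Letting $n\to\infty$ gives $2\sqrt{\xi_1}\ge\kappa-J\alpha$.
\end{proof}

The bound in (b) is independent of the degrees and of the shapes of the $g_k$. We use it by joining two such half-line solutions.

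Fix $J\alpha<\kappa<1$, a number $0<\sigma\le(\kappa-J\alpha)^2/4$, and a cut point $m\in[0,n]$. Let $\mathcal I$ and $\mathcal I'$ each be a family of at most $J$ disjoint intervals. Apply Lemma~\ref{lem:potential}(b) to the restrictions of $\nu$ to the intervals of $\mathcal I$, padded with zero sequences if necessary. This gives $\xi$, supported on $z\ge1$. The mirror image of the lemma, applied to $\mathcal I'$, gives $\xi'$, supported on $z\le n$. Define
\[
x_z=\begin{cases}\xi_z,&z\le m,\\ \xi'_z,&z>m,\end{cases}
\qquad \bar x_t=\sum_i\nu_ix_{t-i}.
\]
Then $x$ is supported on $[1,n]$ and is at least $\sigma$ there.

For $z\in[1,n]$, we call a pair of neighbors $(z,t)$ \emph{covered} in either of two cases:
\begin{itemize}
\item $z\le m$, and some $I\in\mathcal I$ contains $t-z$ and satisfies $t-\min I\le m$;
\item $z>m$, and some $I\in\mathcal I'$ contains $t-z$ and satisfies $t-\max I>m$.
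\end{itemize}

\begin{lemma}\label{lem:glue}
The $n$-burst is not recovered if, for every $z\in[1,n]$,
\begin{equation}\label{eq:E}
E_z:=r\sum_{t:\,(z,t)\text{ not covered}}\nu_{t-z}\,\ee^{-r\bar x_t}\le(1-\kappa)\sigma.
\end{equation}
\end{lemma}

\begin{proof}
Let $z\le m$. If $(z,t)$ is covered through $I$, then $\bar x_t\ge\sum_{i\in I}\nu_i\xi_{t-i}$. Therefore
\[
\sum_t\nu_{t-z}(1-\bar x_t)^r\le Q_z(\xi)+E_z/r,
\]
where $Q_z$ refers to the family $\mathcal I$. The function $u\mapsto u^\ell$ is increasing and $\ell$-Lipschitz for $0\le u\le1$, and $\ell\le r$. So the DE update of $x_z$ is at least $\xi_z/\kappa-E_z\ge\xi_z$. The case $z>m$ is symmetric. Thus $x$ is persistent for the DE of the $n$-burst.
\end{proof}

\section{The Maximum Burst Length with the Best Coupling Window}

Let $0<R<1$ and $C(\ch)\ge R$. We define
\[
\beta(R,\ch)=\sup\ \limsup\frac{b_\BP(\ch)}w.
\]
The supremum runs over all sequences of regular ensembles, with arbitrary windows, for which $d_v\to\infty$, $w\to\infty$ and $1-\alpha\to R$. This is the regime in which SC-LDPC ensembles are shown to achieve capacity in~\cite{KRU13}.

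\begin{theorem}\label{thm:main}
Let $0<R<1$ and $K=\lceil1/(1-R)\rceil$, and let $\ch$ be any BMS channel with $C(\ch)\ge R$, possibly the noiseless one.
\begin{enumerate}
\item[(a)] We have
\[
\frac1{K-1}\le\beta(R,\ch)\le\frac{1-R}R.
\]
One sequence of ensembles achieves the lower bound uniformly over all such $\ch$.
\item[(b)] Equality $\beta(R,\ch)=(1-R)/R$ holds if and only if $R=1-1/K$.
\item[(c)] Equality $\beta(R,\ch)=1/(K-1)$ holds for all $R\le1/2$. It also holds whenever $R\ge1-1/K-\varepsilon_K$, where $\varepsilon_K>0$ depends only on $K$.
\end{enumerate}
\end{theorem}

\subsection{Comb Windows}\label{sec:comb}

The \emph{comb} with $K$ teeth of width $a$ and period $P$ is the window
\[
\nu_{kP+u}=\frac1{Ka}\qquad(0\le k<K,\ 0\le u<a),
\]
with all other entries zero. Its width is $w=(K-1)P+a$.

Given $R$, $K$ and $0<\delta<R/2$, we choose the parameters in the following order. First take a rational $\alpha$ with $1-R+\delta\le\alpha\le1-R+2\delta$. Next take degrees with ratio $\alpha$ and $d_v\ge1/\delta$, large enough for Lemmas~\ref{lem:good} and~\ref{lem:area}. Finally take $a\ge4d_v/\delta$ and $P\ge4a/\delta$.

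\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The upper bound holds because the left side of \eqref{eq:count} is nonnegative.

For the lower bound, use the comb with $K$ teeth. Let the burst lie in the SPs $[s+1,s+n]$, where $n=P-3a$. Since $H(\ch)\le1-R\le\alpha-\delta$, Lemma~\ref{lem:waves} applies. The first tooth of each VN position $z\le s-a+1$ meets only live CN positions. So does the last tooth of each $z\ge s+n+a$. Put $j=s-a$. By Lemma~\ref{lem:good}, every VN position outside $j+[1,P-a]$ is good.

Now apply Lemma~\ref{lem:area} with
\[
N=P,\qquad\mathcal J=\{j\},\qquad\mathcal K=\{j+kP:0\le k<K\},\qquad\ch^j=\Delta_0.
\]
The neighbors of CN position $j+kP+t$ are $j+(k-k')P+t-u$, with $0\le k'<K$ and $0\le u<a$. For $k'>k$ they are at most $j$, and for $k'<k$ they exceed $j+P-a$. In both cases they are good. For $k'=k$ they have the form $j+z$ with $z\le t$, and are good if $z\le0$. This proves (i). Condition (ii) follows from the choice of $a$. Condition (iii) follows from $K(\alpha-\delta)\ge K(1-R)\ge1$.

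Hence one CN strip is entirely live. Every VN position in $j+[1,P-a]$ has a whole tooth in that strip. By Lemma~\ref{lem:good}, all positions are good and the burst is recovered.

Any burst of length at most $n-1$ lies in $n$ consecutive SPs. Therefore
\[
\frac{b_\BP(\ch)}w\ge\frac{P-3a-1}{(K-1)P+a}\longrightarrow\frac1{K-1}\qquad\text{as }\delta\to0.
\]
The ensembles do not depend on $\ch$.
\end{proof}

\subsection{An Obstruction for All Windows}

The idea of the converse is as follows. Near the burst bound, almost every check that can meet the burst must meet it many times. Such checks give BP no starting point. The remaining checks form a few short clusters, and each cluster supplies at most $\alpha$ checks per erased bit. The number of clusters is an integer, and this is the source of the special rates.

\begin{lemma}\label{lem:rigid}
Let $J\ge1$ be an integer and let $0<\alpha_0<1/J$. There is no sequence of regular ensembles, each recovering an $n$-burst with $Jn\ge w$, such that
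\[
d_v\to\infty,\qquad w\to\infty,\qquad\alpha\to\alpha_0,\qquad\frac nw\to\frac{\alpha_0}{1-\alpha_0}.
\]
\end{lemma}

\begin{proof}
Suppose that such a sequence exists. Fix $J\alpha_0<\kappa<1$ and $\sigma=(\kappa-J\alpha_0)^2/8$. We verify \eqref{eq:E} for all sufficiently late members of the sequence. Choose a constant $\Lambda>0$ with
\begin{equation}\label{eq:Lambda}
\frac{4J}\sigma\,\ee^{-\sigma\Lambda/2}\le\frac{(1-\kappa)\sigma}2.
\end{equation}
For $t\in[0,n+w]$, let $\lambda_t=r\,\nu([t-n,t-1])$. Call $t$ \emph{light} if $\lambda_t\le\Lambda$, and \emph{heavy} otherwise. The positions $0$ and $n+w$ are light. For any choice of $m$, $\mathcal I$ and $\mathcal I'$, we have $r\bar x_t\ge\sigma\lambda_t$.

\emph{Step 1: Heavy positions contribute little.} Cover $[0,w-1]$ by at most $2J$ disjoint blocks of $\lceil n/2\rceil$ consecutive offsets. Fix $z\in[1,n]$ and note that
\[
\lambda_{z+i}=r\,\nu([i-(n-z),\,i+z-1]).
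\]
Suppose first that $n-z\ge z-1$. Then $\lambda_{z+i}\ge S_i$, where $S_i$ is $r$ times the mass of $\nu$ from the start of the block containing $i$ up to and including $i$. Over one block,
\[
\sum_ir\nu_i\,\ee^{-\sigma S_i/2}\le\int_0^\infty\ee^{-\sigma S/2}\,\mathrm dS=\frac2\sigma.
\]
If $n-z<z-1$, the same holds with the mass measured from the other end of the block. For heavy $t$, we have $\ee^{-r\bar x_t}\le\ee^{-\sigma\Lambda/2}\ee^{-\sigma\lambda_t/2}$. By \eqref{eq:Lambda}, the heavy positions contribute at most $(1-\kappa)\sigma/2$ to $E_z$.

\emph{Step 2: Light positions form short clusters.} Let $D$ be the number of $t\in[0,n+w]$ with $\lambda_t\le2\Lambda$. Apart from the two endpoints, each such $t$ contributes at least $\ee^{-2\Lambda}-o(1)$ to the left side of \eqref{eq:count}. The right side is $o(w)$ by the assumed limits. Hence $D=o(n)$, and we may assume $2D<n$.

Suppose that $t<t'\le t+n$ are light. For every $t''$ between them, $[t''-n,t''-1]$ is contained in $[t-n,t-1]\cup[t'-n,t'-1]$. Thus $\lambda_{t''}\le2\Lambda$, and so $t'-t<D$. It follows that the light positions form clusters of diameter less than $D$, separated by distances greater than $n$.

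Number the clusters $0,\dots,J'$ from left to right, and let $t_k$ and $t'_k$ be the first and last points of cluster $k$. Then $t_0=0$ and $t'_{J'}=n+w$. Since $J'n<n+w\le(J+1)n$, we have $J'\le J$.

\emph{Step 3: Almost all light pairs can be covered.} For $m\in[D,n-D]$, take
\[
\mathcal I=\{[t'_k-m,\,t'_k-1]:0\le k<J'\},\qquad
\mathcal I'=\{[t_k-n,\,t_k-m-1]:0<k\le J'\}.
\]
Each family consists of at most $J$ disjoint intervals. Let $(z,t)$ be neighbors with $z\in[1,n]$ and $t$ in cluster $k$.

If $z\le m$, then $t<m+w<t_{J'}$, so $k<J'$. The offset $t-z$ lies in $[t_k-m,t'_k-1]$, and $t-(t'_k-m)\le m$.

If $z>m$, then $t>m>t'_0$, so $k>0$. The offset lies in $[t_k-n,t'_k-m-1]$, and $t-(t_k-m-1)>m$.

In both cases, the pair is covered unless its offset belongs to
\[
G_k(m)=[t_k-m,\,t'_k-m-1].
\]
So the light positions contribute at most $r\sum_k\nu(G_k(m))$ to $E_z$, for every $z$.

It remains to choose $m$. Each $G_k(m)$ is contained in $[t_k-n,t_k-1]$, and a given offset belongs to $G_k(m)$ for fewer than $D$ values of $m$. Hence $\sum_mr\,\nu(G_k(m))\le D\lambda_{t_k}\le D\Lambda$. For some $m$, therefore,
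\[
r\sum_k\nu(G_k(m))\le\frac{(J+1)D\Lambda}{n-2D}=o(1).
\]
Together with Step~1, this proves \eqref{eq:E}. Lemma~\ref{lem:glue} now contradicts the assumed recovery.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
If $R=1-1/K$, the two bounds in (a) coincide. Otherwise, put $J=K-1$. Then $J(1-R)<1$ and $J>R/(1-R)$. If $\beta(R,\ch)=(1-R)/R$, a diagonal argument gives an admissible sequence that recovers $n$-bursts with $n/w\to(1-R)/R$. Eventually $Jn\ge w$, which contradicts Lemma~\ref{lem:rigid} with $\alpha_0=1-R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Fix $K$ and suppose that no $\varepsilon_K$ exists. Then there are rates $R_i\to1-1/K$ with $\beta(R_i,\Delta_\infty)>1/(K-1)$. For each $i$, choose an ensemble with $d_v,w\ge i$ and $|1-\alpha-R_i|\le1/i$ that recovers the $n$-burst with $n=\lceil w/(K-1)\rceil$. This contradicts Lemma~\ref{lem:rigid} with $\alpha_0=1/K$ and $J=K-1$.

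For $R\le1/2$ we have $K=2$, so it suffices to show that the $w$-burst is eventually not recovered. In Lemma~\ref{lem:glue}, take
\[
n=w,\qquad J=1,\qquad\mathcal I=\mathcal I'=\{[0,w-1]\},\qquad\kappa=1-R/2,\qquad\sigma=R^2/32.
\]
Let $m$ be a median of $\nu$, so that $\nu([0,m])$ and $\nu([m,w-1])$ are both at least $1/2$. Every uncovered pair has $m<t<m+w$. For such $t$, the interval $[t-w,t-1]$ contains $[0,m]$ or $[m,w-1]$. Hence $\bar x_t\ge\sigma/2$, and $E_z\le r\ee^{-r\sigma/2}\to0$.
\end{proof}

\textbf{Remark 1:} The design rates in the proof of (a) approach $R$ from below. We make no achievability claim for ensembles whose design rate is exactly $1-1/K$.

\section{The Maximum Burst Length with Pilot Positions}

A \emph{pilot} is an SP whose bits are fixed to zero and known to the receiver, so that $\ch_z=\Delta_\infty$. We count pilots as transmitted bits, so a fraction $\pi$ of pilots lowers the design rate to $1-\alpha-\pi$. This device is known as VN doping and has been used against error propagation~\cite{Zhu,Sokolovskii}. With pilots placed at the period of a comb, the chain becomes a two-dimensionally coupled code~\cite{Ohashi} sent row by row.

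\begin{theorem}\label{thm:pilots}
Let $0<R<1$ and $0<\eta<1$. There is a regular ensemble with a comb window, a fraction at most $\eta$ of periodically placed pilots, and design rate at least $R-\eta$, with the following property. For every $L$ and every BMS channel of capacity $C\ge R$, DE recovers every pattern of bursts in which each burst length $b$, and each guard space $g$ between consecutive bursts, satisfies
\begin{equation}\label{eq:guard}
b\le(1-\eta)\frac{1-R}R\,w,\qquad g\,(C-R)\ge(1-R)\,w.
\end{equation}
For a single burst, the second condition is void, and $C=R$ is allowed.
\end{theorem}

\begin{proof}
Put $p=\lfloor(K-3)(1-R)/R\rfloor$, and choose the number of teeth $K$ so large that $(p-1)/K\ge(1-\eta)(1-R)/R$. Choose the other parameters as in Section~\ref{sec:comb}, with $\delta\le\eta/3$. Call $jP+[1,P]$ \emph{row} $j$, and make the last $a$ VN positions of each row pilots. The claims about the rate and the pilot fraction follow from $a/P\le\delta/4$. Lemmas~\ref{lem:good} and~\ref{lem:area} still apply, since their proofs allow arbitrary channels $\ch_z$ on $[1,L]$.

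Let $\ch^j=\Delta_0$ if a burst overlaps row $j$, and $\ch^j=\ch$ otherwise. We claim that every interval $I$ of rows satisfies
\begin{equation}\label{eq:hall}
\sum_{j\in I}\bigl[H(\ch^j)-(1-R)\bigr]\le(1-R)(K-1).
\end{equation}
Since $w\le KP$, a burst has length at most $(p-1)P$ and overlaps at most $p$ rows. These contribute at most $pR$ to the sum. A guard space contains at least $g/P-2$ whole rows. By \eqref{eq:guard}, these contribute at most
\[
-(g/P-2)(C-R)\le-(1-R)(K-3)\le-pR.
\]
If $I$ meets $u\ge1$ bursts, it contains the whole rows of $u-1$ guard spaces. The sum is thus at most $pR$. If $I$ meets no burst, the sum is nonpositive. This proves \eqref{eq:hall}.

Let $S$ be the finite set of rows that contain a position that is not good, and suppose that $S\ne\emptyset$. Put $S'=S+[0,K-1]$. The maximal intervals of $S'$ have the form $I+[0,K-1]$, where the intervals $I$ cover $S$. Summing \eqref{eq:hall} over them gives
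\[
\sum_{j\in S}H(\ch^j)\le(1-R)|S'|\le(\alpha-\delta)|S'|.
\]

Apply Lemma~\ref{lem:area} with $N=P$, the VN rows in $S$, and the CN rows in $S'$. We have just checked (iii). The sum in (ii) is at most $K\cdot1/(Ka)\le\delta/(4d_v)$. For (i), each neighbor of $kP+t$ has the form $jP+t-u$ with $0\le u<a$. If $t-u\le0$, it is a pilot. Otherwise it has index at most $t$ in row $j$, and this row either belongs to $S$ or is entirely good.

Thus some CN row in $S'$ is entirely live. For some $j\in S$, every non-pilot position of row $j$ has a whole tooth in that CN row. By Lemma~\ref{lem:good}, row $j$ is entirely good, which is a contradiction. So $S$ is empty, and Lemma~\ref{lem:good} gives recovery.
\end{proof}

\textbf{Remark 2:} Both conditions in \eqref{eq:guard} become tight as $\eta\to0$. The first is the burst bound. For the second, a periodic pattern of bursts has capacity $Cg/(g+b)$, so any code of rate $R$ needs $g(C-R)\ge Rb$. At $b=w(1-R)/R$, this is the stated condition. One ensemble meets it for all $C>R$ at once.

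\section{The Maximum Burst Length with Uniform Coupling}

We now return to the ensemble of~\cite{ARS16}.

\begin{theorem}\label{thm:uniform}
Fix a rational $0<R<1$ and $0<\delta<1-R$. There is a constant $A=A(R,\delta)$ with the following property. For all sufficiently large degrees with $d_v/d_c=1-R$, every uniform window of width $w\ge4d_c/\delta$, and every BMS channel with $C(\ch)\ge R+\delta$,
\[
\Bigl|\frac{d_c}w\,b_\BP(\ch)-\ln d_v-\ln\ln d_v\Bigr|\le A.
\]
\end{theorem}

\begin{proof}
\emph{Lower bound.} Let $B=\ln d_v+\ln\ln d_v-\ln(16/\rho^2)$, and let the burst lie in $[s+1,s+n]$ with $n=\lfloor Bw/r\rfloor$. Put $\theta=\max_z\mu(\xx_z)$.

The neighbors of a CN position $t$ that lie to the left of $s+1$ are also neighbors of $t'=\min(t,s)$, with the same weights. By Lemma~\ref{lem:waves}, $t'$ is live, so $r\mu(\bar\xx_{t'})\le\ln(1/\rho)$. The same argument applies on the right. For all $t$, we get
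\[
r\mu(\bar\xx_t)\le B\theta+2\ln(1/\rho).
\]
The right side is $O(\ln d_v)$. For large degrees, this implies $1-\mu(\yy_t)\ge\frac12\rho^2\ee^{-B\theta}$. If $\theta>0$, then \eqref{eq:bhatt} yields
\begin{equation}\label{eq:theta}
\ee^{B\theta}\ln(1/\theta)\ge\ell\rho^2/4.
\end{equation}
For $\theta\ge1/2$, the left side is at most
\[
2(1-\theta)\ee^{B\theta}\le\ee^B/B\le d_v\rho^2/8,
\]
where we used $B\ge\frac12\ln d_v$. For $d_c^{-3}\le\theta\le1/2$, it is at most $3\ee^{B/2}\ln d_c=o(d_v)$. Both cases contradict \eqref{eq:theta}. So all positions are good and the burst is recovered. Hence $b_\BP(\ch)\ge n-1$, and $d_cb_\BP(\ch)/w\ge B-1$.

\emph{Upper bound.} Let $A_1$ be a constant to be fixed below. Choose $n=2m$ so that $B:=rn/w$ satisfies
\[
A_1\le B-\ln d_v-\ln\ln d_v\le A_1+1.
\]
This is possible because $2r/w\le1$, and $n\le w$ for large degrees. In Lemma~\ref{lem:glue}, take
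\[
J=1,\qquad\mathcal I=\mathcal I'=\{[0,w-1]\},\qquad\kappa=1-\frac1{\ln d_v},\qquad\sigma=\frac{R^2}{16}.
\]
Since $\xi_z\ge\sigma$ for $z\ge1$, the average of $\xi$ seen by CN position $t\ge1$ is at least $\sigma\min(t,w)/w$. The fixed-point equation gives
\[
\kappa-\xi_z\le rQ_z(\xi)\le\frac rw\sum_{t\ge z}\ee^{-r\sigma t/w}+r\ee^{-r\sigma}
\le\frac1\sigma\ee^{-r\sigma(z-1)/w}+r\ee^{-r\sigma}.
\]
Sum this over $z\in[1,m]$. For large degrees, $(1-\kappa)B\le2$, and we obtain
\[
\frac rw\sum_{z=1}^mx_z\ge\frac{\kappa B}2-\frac1\sigma\Bigl(1+\frac1\sigma\Bigr)-r^2\ee^{-r\sigma}\ge\frac B2-A_2,
\qquad A_2=1+\frac3{\sigma^2}.
\]
The right half of the burst satisfies the same bound.

Every uncovered pair has $m<t<m+w$. The positions $t\in[n,w]$ see the whole burst. There are fewer than $n$ other positions in that range, and each sees at least one complete half. Hence
\[
E_z\le r\ee^{-B+2A_2}+B\ee^{-B/2+A_2}\le\frac{\alpha^{-1}\ee^{2A_2-A_1}+o(1)}{\ln d_v}.
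\]
Choose $A_1$ with $\alpha^{-1}\ee^{2A_2-A_1}\le\sigma/2$. Then \eqref{eq:E} holds for large degrees, so $b_\BP(\ch)\le n$. Finally, $d_cn/w=Bd_c/r\le B+1$.
\end{proof}

\textbf{Remark 3:} Under the assumptions of Theorem~\ref{thm:uniform}, the burst lengths over any two background channels have ratio $1+O(1/\ln d_v)$. This is a large-degree form of the near-universality observed in~\cite{ARS16}, and it does not require equal capacities. The theorem also shows that uniform coupling attains a vanishing fraction of the burst bound as the degrees grow.

\section{Conclusion}

We have studied regular SC-LDPC ensembles under density evolution, in the limit of large degrees and widths. The uniform window loses almost all of the burst protection that its width permits. A comb window retains all of it, together with universal capacity achievement, at the limiting rates $1/2,2/3,3/4,\dots$, and no window reaches the burst bound at any other rate. A vanishing fraction of pilots restores the bound at every rate and also gives the shortest possible noisy guard spaces.

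Without pilots, the exact value of $\beta(R,\ch)$ outside the ranges of Theorem~\ref{thm:main}(c) remains open. Our parameters are far from practical values, and we have not addressed block error probabilities at finite $M$.

\end{document}
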